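# Sharp Rates for SCAFFOLD without Local Strong Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local training is known to accelerate SCAFFOLD on quadratics when every client's objective is strongly convex. This guarantee is lost as soon as one local Hessian is singular. We show that curvature of the average objective is enough, with no change to the algorithm. For convex quadratic clients and any number of local steps, we prove geometric convergence to stationarity. The rate is never worse than the known one, and under the best tuning it equals $1-\sqrt{2/\kappa}+O(1/\kappa)$, where $\kappa=L/\mu$ and $\mu$ is the curvature of the average. The constant $\sqrt2$ is optimal. We then treat non-quadratic, non-convex clients with curvature in $[-\eta,L]$ whose average satisfies the Polyak–Łojasiewicz inequality. With exact gradients, the last iterate needs $O(\mu^{-1}\sqrt{L(\mu+\eta)}\log(1/\epsilon))$ rounds, and this order is tight for SCAFFOLD. Finally, we show that Hessian similarity does not remove the dependence on $\sqrt\kappa$, which answers a question of Mangold and Moulines.**

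***Index Terms*—federated learning, local training, acceleration, weak convexity**

## I. INTRODUCTION

Federated methods save communication by letting each client take several gradient steps between two synchronizations. When the clients hold different data, these steps pull the local models apart. SCAFFOLD [1] compensates for this drift with one control variate per client.

Whether the local steps then reduce the number of rounds is a delicate question. With step size $\gamma$ and $H$ local steps, the analyses in [1], [2] require $\gamma HL\lesssim1$, and give no gain over gradient descent. Acceleration was obtained in [3], [4] for a variant that communicates at random times. For SCAFFOLD itself, Mangold and Moulines [5] considered quadratics whose local Hessians all have their spectrum in $[\mu_{\rm loc},L]$. For every $H$ and $\gamma\le1/L$, they proved convergence to stationarity with the factor

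$$\rho^{\rm loc}_{\gamma,H}=\max\Big\{(1-\gamma\mu_{\rm loc})^H,\ 1-\frac{1-1/e}{\gamma LH}\Big\}.\tag{1}$$

These accelerated guarantees depend on the least curved client. In least squares, a single client with fewer samples than features gives $\mu_{\rm loc}=0$, however well conditioned the pooled data are. Dai and Yan [6] recently analyzed SCAFFOLD for convex clients with a $\mu$-strongly convex average. They allow noise and client sampling, but require $\gamma HL\le1/9$, and obtain $O(\kappa\log(1/\epsilon))$ rounds with exact gradients and full participation. Other recent results [7], [8] benefit from local steps without local strong convexity, but only when the local Hessians are similar.

This paper makes three contributions.

- For quadratics, we replace $\mu_{\rm loc}$ in (1) by the curvature $\mu$ of the average, and we sharpen both terms (Theorem 1). The resulting rate is optimal up to a factor $1-1/\kappa$ for every $\gamma\le 1/L$ and $H$.
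- For exact gradients, we remove both the quadratic structure and convexity (Theorem 2). With convex clients, any $H$ is allowed, and the $\kappa$ of [6] improves to $\sqrt\kappa$. No averaging, restart, damping or momentum is added to the algorithm.
- We show that local negative curvature $\eta\ge\mu$ creates a stability threshold at $\gamma H\asymp1/\sqrt{\eta L}$ (Proposition 1). We also show that SCAFFOLD with constant parameters does not attain the heterogeneity-dependent lower bound of [9], a question raised in [5] (Proposition 2).

Section II gives the setting. Sections III and IV contain the convergence results, Section V the matching examples, and Section VI a discussion.

**Notations.** We equip $\mathcal H=(\mathbb R^d)^N$ with the inner product $\langle y,z\rangle=\frac1N\sum_cy_c^\top z_c$. A vector $\theta\in\mathbb R^d$ is identified with $(\theta,\dots,\theta)\in\mathcal H$, which has the same norm. The orthogonal complement of these vectors is $\mathcal H_0=\{y:\sum_cy_c=0\}$. We write $\operatorname{spr}$ for the spectral radius, and set $0^0=1$.

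## II. PROBLEM SETUP

**Federated problem.** We minimize $f=\frac1N\sum_{c=1}^Nf_c$ over $\mathbb R^d$. Fix $0<\mu\le L$ and $0\le\eta\le L$, and let $\kappa=L/\mu$. Section III uses the following assumption.

**(Q)** $f_c(\theta)=\frac12\theta^\top\mathbf A_c\theta-\mathbf b_c^\top\theta$, with $\mathbf A_c$ symmetric, $0\preccurlyeq\mathbf A_c\preccurlyeq L\,\mathrm{Id}$ and $\frac1N\sum_c\mathbf A_c\succcurlyeq\mu\,\mathrm{Id}$.

Section IV uses two weaker ones.

**(A1)** Each $f_c$ is differentiable, and both $f_c+\frac\eta2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f_c$ are convex.

**(A2)** $f$ attains its minimum $f^\star$ on a nonempty set $\Theta^\star$, and $\|\nabla f\|^2\ge2\mu(f-f^\star)$.

Assumption (A2) is the Polyak–Łojasiewicz inequality. It holds when $f$ is $\mu$-strongly convex, and it implies the quadratic growth bound [10]

$$f(\theta)-f^\star\ge\tfrac\mu2\operatorname{dist}^2(\theta,\Theta^\star).\tag{2}$$

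Indeed, along the gradient flow, $\sqrt{f-f^\star}$ decreases by at least $\sqrt{\mu/2}$ per unit of length.

**SCAFFOLD.** We study the same algorithm as [5], and write $\tau=\gamma H$.

> **Algorithm 1** SCAFFOLD
>
> **Input:** $\theta^0\in\mathbb R^d$, $\xi^0\in\mathcal H_0$ (for instance $\xi^0=0$), $\gamma>0$, $H\ge1$.
>
> **For** $t=0,1,\dots$
> 1. Each client sets $\theta_c^{t,0}=\theta^t$ and computes, for $0\le h<H$, $\ \theta_c^{t,h+1}=\theta_c^{t,h}-\gamma\big(\nabla f_c(\theta_c^{t,h})+\varepsilon_c^{t,h+1}+\xi_c^t\big)$.
> 2. The server sets $\theta^{t+1}=\frac1N\sum_c\theta_c^{t,H}$.
> 3. Each client sets $\xi_c^{t+1}=\xi_c^t+\frac1\tau(\theta_c^{t,H}-\theta^{t+1})$.

The noise variables $\varepsilon_c^{t,h}$ are i.i.d., centered and square integrable. Gradients are called *exact* when the noise vanishes. The state $\mathrm X^t=(\theta^t,\xi^t)$ stays in $\mathcal X=\mathbb R^d\times\mathcal H_0$, where it forms a Markov chain with kernel $\mathcal K_{\gamma,H}$. Following [2], [5], we use

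$$\|\mathrm X\|_\Lambda^2=\|\theta\|^2+\tau^2\|\xi\|^2,\qquad \mathbf W_\Lambda(\nu,\nu')=\inf\mathbb E\|\mathrm X-\mathrm X'\|_\Lambda^2,$$

where the infimum is over couplings of $\nu$ and $\nu'$.

## III. SHARP RATE FOR QUADRATICS

**The linear recursion.** Under (Q), let $\theta^\star$ be the minimizer, $\xi_c^\star=-\nabla f_c(\theta^\star)$ and $\mathrm X^\star=(\theta^\star,\xi^\star)$. Put $x^t=\theta^t-\theta^\star$ and $u^t=\tau(\xi^t-\xi^\star)\in\mathcal H_0$, so that $\|\mathrm X^t-\mathrm X^\star\|_\Lambda=\|x^t+u^t\|$. Define the polynomials

$$\Gamma(a)=(1-\gamma a)^H,\qquad B(a)=1-\frac1H\sum_{h=0}^{H-1}(1-\gamma a)^h .$$

They satisfy $1-\Gamma(a)=\tau a(1-B(a))$. For $\gamma\le1/L$, both map $[0,L]$ into $[0,1]$, with $\Gamma$ decreasing and $B$ nondecreasing. Unrolling the local steps with exact gradients gives

$$x^{t+1}+u_c^{t+1}=\Gamma(\mathbf A_c)x^t+B(\mathbf A_c)u_c^t.\tag{3}$$

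We denote by $\mathrm M$ the linear map on $\mathcal X$ defined by (3).

The analysis in [5] bounds $\|\mathrm M\|_\Lambda$. This cannot give acceleration under (Q), because $\|\mathrm M\|_\Lambda^2$ can be at least $1-1/\kappa$ for all $\gamma$ and $H$ (Proposition 1). We therefore bound the powers of $\mathrm M$ directly.

**Lemma 1.** *Assume (Q), $\gamma\le1/L$ and $H\ge1$, and let*

$$\rho=\max\Big\{(1-\gamma\mu)^{2H},\ 1-\frac{1-(1-\gamma L)^H}{\gamma LH}\Big\}=\max\{\Gamma(\mu)^2,B(L)\}<1.\tag{4}$$

*Then, for all $t\ge1$,*

$$\|\mathrm M^t\|_\Lambda^2\le\frac{9t^2}{(1-\sqrt\rho)^8}\,\rho^{t-1}.$$

*Proof.* Let $\ell=\sqrt\rho$ and $\mathbb D=\{z\in\mathbb C:\ell|z|<1\}$. Assume that $\|x^0+u^0\|=1$.

*Step 1: Generating function.* Consider the formal series $\hat x=\sum_tx^tz^t$ and $\hat u_c=\sum_tu_c^tz^t$. By (3),

$$(\mathrm{Id}-z\Gamma(\mathbf A_c))\hat x+(\mathrm{Id}-zB(\mathbf A_c))\hat u_c=x^0+u_c^0 .$$

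Multiply by $(\mathrm{Id}-zB(\mathbf A_c))^{-1}$ and average over $c$. Since $\sum_c\hat u_c=0$,

$$S(z)\hat x=\frac1N\sum_c(\mathrm{Id}-zB(\mathbf A_c))^{-1}(x^0+u_c^0),\tag{5}$$

where

$$S(z)=\frac1N\sum_c\varphi_z(\mathbf A_c),\qquad\varphi_z(a)=\frac{1-z\Gamma(a)}{1-zB(a)} .$$

As $B\le\ell^2\le\ell$ on $[0,L]$, the function $S$ is analytic on $\mathbb D$. The next two steps show that it is invertible there.

*Step 2: Real points.* If $z<1$, then $\varphi_z>0$ on $[0,L]$, so $S(z)\succ0$.

Now let $z\in\mathbb D$ with $z\ge1$, and put $\lambda=1/z\in(\ell,1]$. Since $\lambda>\Gamma(\mu)$, we have $\lambda=\Gamma(a_0)$ for some $a_0\in[0,\mu)$. For $a\in[0,L]$, write $s=1-\gamma a$ and $s_0=1-\gamma a_0$, and define

$$G(s)=\frac1H\sum_{h=0}^{H-1}s^h,\qquad Q(s)=\frac1H\sum_{h=0}^{H-1}s^hs_0^{H-1-h},\qquad W(s)=\lambda-1+G(s).$$

Then $W(s)=\lambda-B(a)>0$ and $\varphi_z(a)=\tau(a-a_0)Q(s)/W(s)$.

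Comparing coefficients gives $0\le Q'\le W'$ and $Q\ge\lambda G$. Moreover $\lambda G-W=(1-\lambda)(1-G)\ge0$. Hence $Q'W\le QW'$, so $Q/W$ is nondecreasing as a function of $a$. With $k=Q(s_0)/W(s_0)>0$, this yields $\varphi_z(a)\ge k\tau(a-a_0)$ on both sides of $a_0$. Therefore

$$S(z)\succcurlyeq k\tau\Big(\frac1N\sum_c\mathbf A_c-a_0\mathrm{Id}\Big)\succ0 .$$

*Step 3: Non-real points.* Let $z\in\mathbb D$ with $\operatorname{Im}z>0$. Expanding $(1-z\Gamma)(1-\bar z)(1-\bar zB)$ gives

$$\operatorname{Im}\frac{\varphi_z(a)}{1-z}=\operatorname{Im}z\cdot\frac{(1-\Gamma(a))(1-B(a)|z|^2)+B(a)|1-z|^2}{|1-z|^2\,|1-zB(a)|^2}.$$

Since $B(a)|z|^2<1$, this is positive on $(0,L]$, and it vanishes at $a=0$. The matrices $\mathbf A_c$ have no common nonzero null vector. Thus $Z=S(z)/(1-z)$ equals $Z_1+iZ_2$, with $Z_1,Z_2$ real symmetric and $Z_2\succ0$. In particular $Z$ is invertible, and conjugation covers the case $\operatorname{Im}z<0$.

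It follows that $F(z)=-(1-z)S(z)^{-1}$ is analytic on $\mathbb D$. For $\operatorname{Im}z>0$, a real unit vector $w$ and $v=Z^{-1}w$, we also get

$$\operatorname{Im}\,w^\top F(z)w=-\operatorname{Im}\,v^*Z^*v=v^*Z_2v>0.\tag{6}$$

*Step 4: Taylor coefficients.* Write $F(z)=\sum_nF_nz^n$. The $F_n$ are real symmetric, and $F_1=\frac1N\sum_c(1-\Gamma+B)(\mathbf A_c)$ has norm at most $2$.

We apply the classical argument of Dieudonné and Rogosinski for typically real functions (see [11, Ch. 2]). For $\varrho>0$ with $\ell\varrho<1$ and $n\ge1$,

$$\varrho^n\,w^\top F_nw=\frac2\pi\int_0^\pi\operatorname{Im}\big(w^\top F(\varrho e^{i\phi})w\big)\sin(n\phi)\,\mathrm d\phi .$$

By (6) and $|\sin n\phi|\le n\sin\phi$, the right side is at most $n\varrho\,w^\top F_1w$ in absolute value. Letting $\varrho$ increase to the radius of $\mathbb D$ gives $\|F_n\|\le2n\ell^{n-1}$.

Write $S(z)^{-1}=\sum_nC_nz^n$. Then $F_n=C_{n-1}-C_n$, and $C_n\to0$ because $\mathbb D$ has radius larger than one. Consequently,

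$$\|C_n\|\le\sum_{j\ge0}2(n+1+j)\ell^{n+j}\le\frac{2(n+1)\ell^n}{(1-\ell)^2}.$$

*Step 5: Back to the iterates.* The coefficient of $z^j$ on the right side of (5) has norm at most $\ell^{2j}$. Hence

$$\|x^t\|\le\sum_{j=0}^t\|C_{t-j}\|\,\ell^{2j}\le\frac{2(t+1)\ell^t}{(1-\ell)^3}.$$

By (3), $\|x^{t+1}+u^{t+1}\|\le\|x^t\|+\ell^2\|x^t+u^t\|$. Iterating this inequality,

$$\|x^t+u^t\|\le\ell^{2t}+\sum_{j=0}^{t-1}\ell^{2j}\|x^{t-1-j}\|\le\frac{3t\,\ell^{t-1}}{(1-\ell)^4}.\qquad\square$$

**Consequence 1: Stationarity with singular local Hessians.** Since the noise is additive, Lemma 1 transfers to the law of the iterates.

**Theorem 1.** *Assume (Q), $\gamma\le1/L$ and $H\ge1$. The chain $(\mathrm X^t)$ has a unique stationary distribution $\pi_{\gamma,H}$ on $\mathcal X$. For every initial law $\nu$ with a finite second moment and every $t\ge1$,*

$$\mathbf W_\Lambda(\nu\mathcal K_{\gamma,H}^t,\pi_{\gamma,H})\le\frac{9t^2}{(1-\sqrt\rho)^8}\,\rho^{t-1}\,\mathbf W_\Lambda(\nu,\pi_{\gamma,H}),$$

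*with $\rho$ given by (4). For exact gradients, $\pi_{\gamma,H}$ is the point mass at $\mathrm X^\star$.*

*Proof.* We have $\mathrm X^{t+1}-\mathrm X^\star=\mathrm M(\mathrm X^t-\mathrm X^\star)+\zeta^t$, where the $\zeta^t\in\mathcal X$ are i.i.d. and square integrable. By Lemma 1, the series $\mathrm X^\star+\sum_j\mathrm M^j\zeta^j$ converges in $L^2$, and its law is stationary. Two chains driven by the same noise differ by $\mathrm M^t(\mathrm X^0-\widetilde{\mathrm X}^0)$. This difference tends to zero almost surely, which gives uniqueness. Applying Lemma 1 to it and minimizing over couplings of the initial states gives the bound. $\square$

**Consequence 2: Acceleration with the optimal constant.** Take $\gamma=1/L$ and $H=\lceil\sqrt{\kappa/2}\,\rceil$. Then $B(L)=1-1/H$ and $\Gamma(\mu)^2\le e^{-\sqrt{2/\kappa}}$, so

$$\rho\le\big(1+\sqrt{2/\kappa}\,\big)^{-1}.\tag{7}$$

By Proposition 1, no choice of $\gamma\le1/L$ and $H$ has a worst-case rate below $1-\sqrt{2/\kappa}-1/\kappa$.

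**Comparison with the previous rate.** We always have $\rho\le\rho^{\rm loc}_{\gamma,H}$. Indeed, $\Gamma(\mu)^2\le\Gamma(\mu_{\rm loc})$ for $\mu\ge\mu_{\rm loc}$. If $\tau L\ge1$, then $\Gamma(L)\le1/e$, so $B(L)$ is at most the second term in (1). If $\tau L<1$, then $B(L)\le\Gamma(L)\le\Gamma(\mu_{\rm loc})$.

Unlike the bound of [5], ours has a prefactor. Some prefactor is unavoidable, given the lower bound on $\|\mathrm M\|_\Lambda$. Ours does not depend on $N$ or $d$, and costs $O(\sqrt\kappa\log(2\kappa))$ additional rounds under the tuning above.

## IV. BEYOND QUADRATICS AND CONVEXITY

In this section we assume (A1), (A2), exact gradients and $\gamma\le1/L$. We also require

$$32\,\tau\eta\,(\tau L+3)\le1,\tag{8}$$

which holds for every $H$ when the clients are convex. Set

$$K=\tau L,\qquad r=\tau\eta,\qquad\alpha=\frac1{4(K+3)},\qquad\alpha'=\alpha(1-\alpha).$$

Then $\alpha\le1/12$, and (8) reads $r\le\alpha/8$. Define on $\mathcal H$

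$$\Phi_t(y)=\frac\tau N\sum_c\big(f_c(y_c)+y_c^\top\xi_c^t\big)-\tau f^\star .$$

Both $\Phi_t+\frac r2\|\cdot\|^2$ and $\frac K2\|\cdot\|^2-\Phi_t$ are convex. On $\mathbb R^d$, $\Phi_t$ coincides with $\psi=\tau(f-f^\star)$. The local phase consists of $H$ gradient steps of size $1/H$ on $\Phi_t$, leading from $\theta^t$ to $y^t=(\theta_c^{t,H})_c$.

**Local training as a proximal step.** Local steps were interpreted as an inexact proximal map in [12]. The next lemma makes this precise for any $H$. It is a weakly convex version of the potential bound for gradient descent in [13].

**Lemma 2.** *For all $v,w\in\mathcal H$,*

$$\Phi_t(y^t+v)+\frac{1-r}2\|y^t-w\|^2\le\Phi_t(w)+\frac{1+r}2\|\theta^t-w\|^2+\frac{\|v\|^2}{8\alpha}.$$

*Proof.* Write $\Phi=\Phi_t$, $z_h=(\theta_c^{t,h})_c$, $g_h=\nabla\Phi(z_h)$ and $q=1+r/H$.

*Step 1: One local step.* Since $K\le H$, the function $\chi=\frac H2\|\cdot\|^2-\Phi$ is convex and $(H+r)$-smooth. We have $\nabla\chi(z_h)-\nabla\chi(z_{h-1})=-g_h$, which implies $\|g_h\|\le q\|g_{h-1}\|$.

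The Bregman divergence of such a function is at least $\frac1{2(H+r)}$ times the squared difference of the gradients [14, Theorem 2.1.5]. This gives

$$\phi_h:=\Phi(z_h)+\frac{\|g_h\|^2}{2(H+r)}\le\Phi(z_{h-1})+\langle g_{h-1},z_h-z_{h-1}\rangle+\frac H2\|z_h-z_{h-1}\|^2.\tag{9}$$

Weak convexity gives $\Phi(z_{h-1})+\langle g_{h-1},w-z_{h-1}\rangle\le\Phi(w)+\frac r2\|z_{h-1}-w\|^2$. Together with $g_{h-1}=H(z_{h-1}-z_h)$, this yields

$$\phi_h+\frac H2\|z_h-w\|^2\le\Phi(w)+\frac{Hq}2\|z_{h-1}-w\|^2.\tag{10}$$

*Step 2: Summation.* Let $J=\sum_{j=0}^{H-1}q^j$. Then $H/J\le1\le Hq^H/J=H/J+r$. Summing (10) over $1\le h\le H$ with the probability weights $\omega_h=q^{H-h}/J$ therefore gives

$$\sum_h\omega_h\phi_h+\frac{1-r}2\|y^t-w\|^2\le\Phi(w)+\frac{1+r}2\|\theta^t-w\|^2 .$$

*Step 3: The last gradient.* The right side of (9) is at most $\Phi(z_{h-1})$. Hence

$$\phi_h\ge\Phi(y^t)+\sum_{j=h}^H\frac{\|g_j\|^2}{2(H+r)}\ge\Phi(y^t)+\frac{(H-h+1)e^{-2r}}{2(H+r)}\|g_H\|^2 .$$

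We have $\omega_h\ge(1-r)/H$, and $(1-r)e^{-2r}/4\ge1/6$ because $r\le1/96$. It follows that $\sum_h\omega_h\phi_h\ge\Phi(y^t)+\frac16\|g_H\|^2$. Finally, smoothness and Young's inequality give

$$\Phi(y^t+v)\le\Phi(y^t)+\tfrac16\|g_H\|^2+\tfrac{K+3}2\|v\|^2 ,$$

and $\frac{K+3}2=\frac1{8\alpha}$. $\square$

**A hidden momentum sequence.** For the analysis only, define $\vartheta^0=\theta^0$ and

$$\vartheta^{t+1}=(1-\alpha)\vartheta^t+\alpha\theta^{t+1},\qquad P_t=\sup_{\zeta\in\mathcal H_0}\Big\{\Phi_t(\vartheta^t+\zeta)-\frac{\|\zeta\|^2}{2\alpha'}\Big\}.$$

The supremum is finite because $1/\alpha'>K$. Taking $\zeta=0$ shows that $P_t\ge\psi(\vartheta^t)\ge0$.

**Lemma 3.** *For all $w\in\mathbb R^d$,*

$$P_{t+1}\le(1-\alpha)P_t+\alpha\psi(w)+\frac\alpha2\Big[(1+r)\|\theta^t-w\|^2-(1-r)\|\theta^{t+1}-w\|^2+r\|\theta^{t+1}-\vartheta^t\|^2\Big].$$

For $r=0$, this has the form of the basic inequality of accelerated gradient methods [15], with $P_t$ in place of the objective value.

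*Proof.* Let $\Delta=y^t-\theta^{t+1}\in\mathcal H_0$, so that $\Phi_{t+1}=\Phi_t+\langle\Delta,\cdot\rangle$. Take any $\zeta^+\in\mathcal H_0$ and put $\zeta=\zeta^+-\alpha'\Delta$. Completing the square gives

$$\Phi_{t+1}(\vartheta^{t+1}+\zeta^+)-\frac{\|\zeta^+\|^2}{2\alpha'}=\Phi_t(\vartheta^{t+1}+\zeta^+)-\frac{\|\zeta\|^2}{2\alpha'}+\frac{\alpha'}2\|\Delta\|^2.\tag{11}$$

With $v=\zeta-\alpha\Delta$, we have

$$\vartheta^{t+1}+\zeta^+=(1-\alpha)(\vartheta^t+\zeta)+\alpha(y^t+v).$$

The two points in this convex combination differ by $\theta^{t+1}-\vartheta^t+(1-\alpha)\Delta$. By weak convexity and the definition of $P_t$, the quantity (11) is at most

$$(1-\alpha)P_t+\alpha\Big[\Phi_t(y^t+v)-\frac{\|\zeta\|^2}{2\alpha'}+\frac{1-\alpha+r}2\|\Delta\|^2+\frac r2\|\theta^{t+1}-\vartheta^t\|^2\Big].$$

Now apply Lemma 2, using $\Phi_t(w)=\psi(w)$ and

$$\|y^t-w\|^2=\|\theta^{t+1}-w\|^2+\|\Delta\|^2,\qquad\frac{\|v\|^2}{8\alpha}\le\frac{\|\zeta\|^2}{4\alpha}+\frac\alpha4\|\Delta\|^2 .$$

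Inside the bracket, the coefficient of $\|\Delta\|^2$ becomes $r-\alpha/4\le0$, and that of $\|\zeta\|^2$ becomes $\frac1{4\alpha}-\frac1{2\alpha'}\le0$. We drop these two terms and take the supremum over $\zeta^+$. $\square$

**Theorem 2 (Convergence for general clients).** *Assume (A1), (A2), exact gradients, $\gamma\le1/L$ and (8). Let*

$$R=4(\gamma HL+3)+\frac1{\gamma H\mu},\qquad\mathcal G_0=f(\theta^0)-f^\star+\frac1{6LN}\sum_c\|\xi_c^0+\nabla f_c(\theta^0)-\nabla f(\theta^0)\|^2 .$$

*Then, for all $t\ge0$,*

$$\operatorname{dist}^2(\theta^t,\Theta^\star)\le6\gamma HR\,\Big(1-\frac1{4R}\Big)^t\mathcal G_0 .$$

***Communication complexity.*** *The choice $\gamma H=1/(100\sqrt{L(\mu+\eta)})$ satisfies (8). It gives $\operatorname{dist}(\theta^t,\Theta^\star)\le\epsilon$ after*

$$O\Big(\frac{\sqrt{L(\mu+\eta)}}\mu\,\log\Big(2+\frac{\mathcal G_0}{\mu\epsilon^2}\Big)\Big)\ \text{rounds}.\tag{12}$$

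*The leading factor is $O(\sqrt\kappa)$ whenever $\eta\lesssim\mu$, and in particular for convex clients.*

*Proof.* We combine $P_t$ with a Moreau envelope, a standard potential for weakly convex problems [16].

*Step 1: The Lyapunov function.* Let $p^t$ minimize $\psi+\frac\alpha2\|\cdot-\theta^t\|^2$ over $\mathbb R^d$, and set

$$e_t=\tfrac\alpha2\|\theta^t-\vartheta^t\|^2,\qquad n_t=\tfrac\alpha2\|\theta^t-p^t\|^2,\qquad E_t=\psi(p^t)+n_t,$$

$$V_t=2P_t+\big(1+\tfrac32\alpha\big)e_t+(1-r)E_t,\qquad D_t=P_t+e_t-\psi(p^t).$$

Minimality of $p^t$ gives $E_t\le\psi(\vartheta^t)+e_t\le P_t+e_t$. Therefore

$$n_t\le D_t,\qquad E_t\le V_t\le3(P_t+e_t).\tag{13}$$

*Step 2: Descent.* Put $e'=\frac\alpha2\|\theta^{t+1}-\vartheta^t\|^2=e_{t+1}/(1-\alpha)^2$. Lemma 3 with $w=\vartheta^t$, together with $\psi(\vartheta^t)\le P_t$, gives

$$P_{t+1}+(1-2r)e'\le P_t+(1+r)e_t .$$

Lemma 3 with $w=p^t$, together with $E_{t+1}\le\psi(p^t)+\frac\alpha2\|\theta^{t+1}-p^t\|^2$, gives

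$$P_{t+1}+(1-r)E_{t+1}\le P_t+(1-r)E_t-\alpha\big(P_t-\psi(p^t)\big)+2rn_t+re' .$$

Since $r\le\alpha/8$ and $\alpha\le1/12$, we have

$$\frac{1-3r}{(1-\alpha)^2}\ge(1-3r)(1+2\alpha)\ge1+\tfrac32\alpha\ge1+r+\alpha .$$

Adding the two inequalities and using (13), we obtain

$$V_{t+1}\le V_t-\alpha D_t+2rn_t\le V_t-\tfrac34\alpha D_t .$$

*Step 3: Contraction.* Optimality of $p^t$ gives $\nabla\psi(p^t)=\alpha(\theta^t-p^t)$. By (A2),

$$\psi(p^t)\le\frac{\|\nabla\psi(p^t)\|^2}{2\tau\mu}=\frac{\alpha n_t}{\tau\mu}\le\frac{\alpha D_t}{\tau\mu}.$$

As $R=1/\alpha+1/(\tau\mu)$, (13) yields $V_t\le3(D_t+\psi(p^t))\le3\alpha RD_t$. Hence $V_{t+1}\le(1-\frac1{4R})V_t$.

*Step 4: Initial and final values.* By (2) and the Cauchy–Schwarz inequality,

$$\operatorname{dist}^2(\theta^t,\Theta^\star)\le R\big(\alpha\|\theta^t-p^t\|^2+\tau\mu\operatorname{dist}^2(p^t,\Theta^\star)\big)\le2RE_t\le2RV_t .$$

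Let $g$ be the projection of $\nabla\Phi_0(\theta^0)$ onto $\mathcal H_0$. Smoothness and $1/\alpha'-K\ge3K$ give $P_0\le\psi(\theta^0)+\|g\|^2/(6K)=\tau\mathcal G_0$. Since $e_0=0$, we have $V_0\le3\tau\mathcal G_0$, which proves the bound.

For the stated tuning, $\tau^2\eta L\le10^{-4}$ and $\tau\eta\le10^{-2}$, so (8) holds. Moreover $R=O(\sqrt{L(\mu+\eta)}/\mu)$ and $\tau R=O(1/\mu)$, which gives (12). $\square$

## V. WORST-CASE ILLUSTRATIONS

The examples below are quadratic, with two clients, $\mathbf b_c=0$ and exact gradients. Recursion (3) remains valid for indefinite $\mathbf A_c$.

**The rates and the stability condition are tight.** Suppose that $2\mu+\eta\le L$. Let $p=(\mu+\eta)/(L+\eta)$ and $v_\pm=(\sqrt p,\pm\sqrt{1-p})^\top$. In dimension four, take the block-diagonal Hessians

$$\mathbf A_\pm=\big((L+\eta)v_\pm v_\pm^\top-\eta\,\mathrm{Id}_2\big)\oplus\operatorname{diag}(\mu,L).$$

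Their spectra lie in $[-\eta,L]$, and their average is $\operatorname{diag}(\mu,L-\mu-\eta,\mu,L)\succcurlyeq\mu\,\mathrm{Id}$.

**Proposition 1.** *For this instance and all $\gamma\le1/L$ and $H\ge1$, the following hold.*

*(i) If $\eta=0$, then $\|\mathrm M\|_\Lambda^2\ge1-1/\kappa$ and*

$$\operatorname{spr}(\mathrm M)^2\ge\max\{(1-1/\kappa)\rho,\ \rho^2\}\ge1-\sqrt{2/\kappa}-1/\kappa .$$

*(ii) If $\mu\le\eta\le L/8$, then $\operatorname{spr}(\mathrm M)>1$ whenever $\gamma H\ge\sqrt{8/(\eta L)}$. For all other values of $\gamma H$, $\operatorname{spr}(\mathrm M)\ge1-\sqrt8\,\mu/\sqrt{\eta L}$.*

*Proof.* The last two coordinates provide the eigenvalues $\Gamma(\mu)$ and $B(L)$.

Write $\Gamma_0,B_0$ for the values of $\Gamma,B$ at $-\eta$, and $\Gamma_1,B_1$ for their values at $L$. Let $\mathbf e_1,\mathbf e_2$ be the first two basis vectors. By (3), the states $x=s_1\mathbf e_1$, $u_\pm=\pm s_2\mathbf e_2$ form an invariant plane. On this plane, $\mathrm M$ acts on $(s_1,s_2)$ as

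$$\begin{pmatrix}(1-p)\Gamma_0+p\Gamma_1&\sqrt{p(1-p)}\,(B_1-B_0)\\ \sqrt{p(1-p)}\,(\Gamma_1-\Gamma_0)&pB_0+(1-p)B_1\end{pmatrix}.$$

Taking the determinant gives

$$\operatorname{spr}(\mathrm M)^2\ge(1-p)\Gamma_0B_1+p\,\Gamma_1B_0.\tag{14}$$

(i) Here $p=1/\kappa$, $\Gamma_0=1$ and $B_0=0$. The first column has squared norm $1-p+p\Gamma_1^2$, which gives the bound on $\|\mathrm M\|_\Lambda$. By (14), $\operatorname{spr}(\mathrm M)^2$ is at least each of $\Gamma(\mu)^2$, $B(L)^2$ and $(1-p)B(L)$. It remains to note that

$$\rho\ge\max\{1-2\tau\mu,\ 1-1/(\tau L)\}\ge1-\sqrt{2/\kappa}.$$

(ii) Keep the notation $K=\tau L$ and $r=\tau\eta$, and suppose that $rK\ge8$. As $K\ge8r$, we get $K\ge8$. Since $p\le2r/K$, it follows that $p+1/K\le\frac38\min\{1,r\}$.

We also have $\Gamma_0\ge1+r$, $B_0\ge-\Gamma_0$, $B_1\ge1-1/K$ and $0\le\Gamma_1\le e^{-K}\le1/K$. The right side of (14) is therefore at least

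$$(1+r)(1-p-1/K)\ge1+r/4>1 .$$

If $rK<8$, the claim follows from $\Gamma(\mu)\ge1-\tau\mu$. $\square$

Condition (8) is thus necessary up to a constant when $\mu\le\eta\le L/8$. Moreover, for large $\kappa$, no constant choice of $\gamma\le1/L$ and $H$ improves the leading factor in (12). This follows from (i) when $\eta<\mu$, and otherwise from (ii) applied with $\min\{\eta,L/8\}$.

**Similar Hessians do not improve the rate.** When the local Hessians differ by at most $\delta$, the lower bound of [9] is of order $\sqrt{\delta/\mu}\log(1/\epsilon)$. SCAFFOLD does not attain it at high accuracy.

**Proposition 2.** *Let $\kappa\ge2$ and $0<\delta\le L/2$. Take $\mathbf A_1=\operatorname{diag}(\mu,L)$, $\mathbf A_2=\operatorname{diag}(\mu,L-\delta)$, $\theta^0=(1,1)^\top$ and $\xi^0=0$. For all $\gamma\le1/L$ and $H\ge1$,*

$$\liminf_{t\to\infty}\|\theta^t-\theta^\star\|^{1/t}\ge1-\sqrt{2/\kappa}.$$

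*Proof.* The first coordinate of $\theta^t$ is $\Gamma(\mu)^t$, and $\Gamma(\mu)\ge1-\tau\mu$. This settles the case $\tau\mu\le\sqrt{2/\kappa}$.

Otherwise $\tau(L-\delta)>\sqrt{\kappa/2}\ge1$. Then $H\ge2$, so $B$ is strictly increasing on $[0,L]$. Let $\Gamma_1,B_1$ be the values at $L$, and $\Gamma_2,B_2$ those at $L-\delta$. The identity $B(a)-\Gamma(a)=(\tau a-1)(1-B(a))$ gives $\Gamma_1<\Gamma_2<B_2<B_1$.

The second coordinates of $(x^t,u_1^t)$ start from $(1,0)$ and evolve by the matrix

$$\frac12\begin{pmatrix}\Gamma_1+\Gamma_2&B_1-B_2\\ \Gamma_1-\Gamma_2&B_1+B_2\end{pmatrix}.$$

Its determinant is nonnegative, and its characteristic polynomial takes the value $\frac12(B_2-\Gamma_2)(B_2-B_1)<0$ at $B_2$. Its eigenvalues therefore satisfy $\lambda_1>B_2>\lambda_2\ge0$.

Both off-diagonal entries are nonzero, so neither coordinate vector is an eigenvector. Hence $\lambda_1^t$ appears in the second coordinate of $\theta^t$ with a nonzero coefficient. Finally, $B_2\ge1-1/(\tau(L-\delta))\ge1-\sqrt{2/\kappa}$. $\square$

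This does not conflict with [8], which studies the other variant of SCAFFOLD, where control variates are recomputed at a server iterate.

## VI. DISCUSSION AND PERSPECTIVES

The acceleration of SCAFFOLD does not rely on curvature at each client. Flat local directions leave the order $\sqrt\kappa$ unchanged, and negative local curvature multiplies it by $\sqrt{1+\eta/\mu}$. Lemma 3 explains why: the control variates make the iterates obey the inequality of a momentum method whose friction is of order $1/(1+\gamma HL)$.

These results concern SCAFFOLD itself. For a strongly convex average, Nesterov's method run at the server already needs only $O(\sqrt\kappa\log(1/\epsilon))$ rounds [14], so we claim no new minimax bound.

Several questions are not addressed here. Theorem 2 assumes exact gradients and its constants are not optimized. We do not estimate the variance of $\pi_{\gamma,H}$, and all clients take part in every round. A natural next step is to extend Lemma 3 to noisy gradients and client sampling.
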